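# Local Transductions Are Agnostically Learnable from Smooth Sources in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a morphism of free monoids to unaligned string pairs is NP-hard. We show that the least expected Levenshtein loss can nevertheless be approached to within any fixed ε per input letter, provided the input source is *smooth*. Smooth sources include independent letters with arbitrary frequencies and probabilistic automata with a bounded number of states. The observed outputs may be arbitrary. For $n$ input letters, strings of length at most $m$, and a fixed set of permitted letter images, the learner takes time $n^{O(\log m)}$. It takes polynomial time if it may request examples with a chosen prefix. The same bounds hold for local transductions with a fixed window, using subsequential transducers as hypotheses. For statistical query learners, and $n\ge 2m^8$, the logarithmic exponent is optimal. This is so even when the inputs are uniform and an alphabetic substitution fits the data at an arbitrarily small constant error rate.

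**Keywords:** Machine learning, local transductions, letter-to-sound rules, agnostic learning, edit distance, approximation schemes, statistical queries

## 1. Introduction

Many tasks in natural language processing call for a mapping between strings to be learned from examples. The examples rarely say which input symbols produced which output symbols, and they rarely obey any simple rule without exception. A useful theory has to cope with missing alignments and imperfect data together.

Jansche (2004) argued on these grounds that learning local transductions should be treated as risk minimization, or agnostic learning (Kearns et al., 1992), with edit distance as one of the relevant loss functions. He proved that exact minimization is NP-hard even for morphisms that map each letter to at most one symbol. He left the complexity of approximation largely open, and observed that the customary reduction to classifier learning does not preserve optimal solutions.

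The positive results known to us address other questions. Subsequential functions (Oncina et al., 1993) and input strictly local functions (Chandlee et al., 2014) can be identified from suitable error-free samples. Wu and Heinz (2023) tolerate noise when identifying languages in the limit. An optimal renaming of symbols can be computed under Hamming distance, where the alignment is given (Hazay et al., 2007). Training methods with latent alignments can stop at local optima (Ristad and Yianilos, 1998; Zeyer et al., 2021). We know of no earlier algorithm that approaches the optimal edit distance on arbitrary outputs in time subexponential in the alphabet size, even for uniformly random inputs.

This paper gives such an algorithm and a matching lower bound. Let there be $n$ input letters, and let all strings have length at most $m$. Fix the permitted letter images, the additive error per input letter, and the smoothness constant of the input source (Definition 2). Then a nearly optimal morphism can be found from random examples in time $n^{O(\log m)}$, and in polynomial time from examples with chosen prefixes. Conversely, for $n\ge 2m^8$, a learner restricted to statistical queries needs precision $n^{-\Omega(\log m)}$ or $2^{n^{\Omega(1)}}$ queries. The lower bound rests on a fact about edit distance: a small constant fraction of edits can make the edited string exactly independent of every set of $\Omega(\log m)$ symbols of a uniformly random original.

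Section 2 sets up the problem. Section 3 proves the upper bounds (Theorems 1 and 2) and then the lower bound (Theorems 3 and 4). Section 4 lists what remains open.

## 2. The learning problem

### 2.1. Practical application: Imperfect dictionaries

A pronouncing dictionary contains entries such as ⟨colonel⟩ that no short-range rule predicts. These exceptions depend on the word, and they change the length of the output as well as its symbols. We therefore assume no model of how outputs arise. The learner is asked to do almost as well as the best rule in a given class, however well or badly that rule does.

### 2.2. Morphisms and loss functions

Let $\Sigma$ be an input alphabet with $n\ge2$ letters and $\Gamma$ an output alphabet. Let $\Lambda\subseteq\Gamma^{\le B}$ be a set of at least two strings, called *labels*. A *table* $f:\Sigma\to\Lambda$ extends to a morphism $f^*:\Sigma^*\to\Gamma^*$. The choice $\Lambda=\Gamma^{\le1}$ gives the fine morphisms, and $\Lambda=\Gamma$ gives the very fine morphisms, or alphabetic substitutions.

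Write $d$ for Levenshtein distance. Replacing one label in a concatenation changes its distance from any string by at most $B$. Moreover,

$$d(z_1\cdots z_r,\,y)=\min_{y=y_1\cdots y_r}\ \sum_{j} d(z_j,y_j),\tag{1}$$

where the factors $y_j$ may be empty.

DEFINITION 1 (Source and risk). A *source* is a probability distribution $\mathcal D$ on pairs $\langle x,y\rangle\in\Sigma^*\times\Gamma^*$ with $1\le|x|\le m$ and $|y|\le m$, where $m\ge2$. Its mean input length is $L=\mathbb E|x|$. The *risk* of $h:\Sigma^*\to\Gamma^*$ is $R(h)=\mathbb E\,d(h(x),y)$. We put $\mathrm{opt}=\min_{f:\Sigma\to\Lambda}R(f^*)$.

### 2.3. Smooth sources and access to data

DEFINITION 2 (Smoothness). A source is *$C$-smooth* if there are weights $w(a)\ge0$ with $\sum_{a\in\Sigma} w(a)\le C$ such that

$$\Pr[\,x_i=a\mid x_1\cdots x_{i-1},\ |x|\ge i\,]\le w(a)$$

whenever the conditioning event has positive probability.

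This is the condition used for adaptive adversaries in smoothed online learning (Haghtalab et al., 2021), applied here within a string. It concerns only the inputs. The learner is given $C$ but not $w$.

Strings of a fixed length with independent, identically distributed letters are 1-smooth. Next consider a probabilistic automaton with $C$ states that at each step either stops or emits a letter and moves, and that is stopped after at most $m$ letters. Given any history, its next letter is drawn from a mixture of $C$ fixed distributions. Their sum serves as $w$, so the source is $C$-smooth. No mixing assumption is needed.

We consider three kinds of access to a source.

- *Random examples* are independent draws from $\mathcal D$.
- A *completion query* names a string and returns a draw conditioned on that string being a proper prefix of $x$. Such queries are available if the inputs come from a known automaton and an informant supplies the output for any chosen input.
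- A *statistical query* (Kearns, 1998) names a function $\psi(x,y)\in[-1,1]$ and returns its expectation, with an adversarial error bounded by a *tolerance* $\tau$.

Throughout, $\log$ has base 2. We use the bounded differences inequality in the following forms (Boucheron et al., 2013). Suppose $Z$ is a function of $r$ independent variables and changes by at most $c$ when one of them changes. Then

$$\Pr[Z-\mathbb EZ>\zeta]\le e^{-2\zeta^2/(rc^2)}.\tag{2}$$

For $N$ such functions,

$$\mathbb E\max_{j\le N}(Z_j-\mathbb EZ_j)\le c\sqrt{(r\ln N)/2}.\tag{3}$$

## 3. Computational complexity

### 3.1. Optimization problem

PROBLEM 1 (Agnostic Morphism Learning). *Instance:* Access to a $C$-smooth source; a label set $\Lambda\subseteq\Gamma^{\le B}$; and an accuracy $\varepsilon\in(0,1)$. *Task:* Find a table $h:\Sigma\to\Lambda$ with $R(h^*)\le\mathrm{opt}+\varepsilon BL$.

The difficulty is that the best alignment depends on the unknown table. We construct a randomized table that does nearly as well as the optimal one under *every* alignment of short input blocks. The construction borrows exhaustive labeling of a small sample from dense optimization (Arora et al., 1999), and iterative improvement from weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). Blocks of logarithmic length also figure in the smoothed analysis of edit distance (Andoni and Krauthgamer, 2012).

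We may assume that $1/\varepsilon$ is an integer. Fix an optimal table $f$, and put

$$\delta=\frac{\varepsilon}{12},\qquad k=\Big\lceil\frac{\ln(m+1)}{\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{16\ln|\Lambda|}{\delta^2}\Big\rceil+1,\qquad s=\Big\lceil\frac{32C^2\ln(40T|\Lambda|)}{\delta^2}\Big\rceil .$$

A *site* is a triple $\langle x,y,i\rangle$ with $1\le i\le|x|$. Giving it probability $\mathcal D(x,y)/L$ defines a distribution on sites. Let $p(a)$ be the probability that a random site has $x_i=a$. Assume for now that we have estimates $\tilde p$ with

$$p(a)<\tilde p(a)\le p(a)+\delta/(4n).\tag{4}$$

Call $a$ *heavy* if $\tilde p(a)>\delta/(2kC)$, and *light* otherwise. There are at most $4kC/\delta$ heavy letters.

DEFINITION 3 (Mixed table). A *mixed table* $q$ assigns to each letter $a$ a distribution $q(a,\cdot)$ on $\Lambda$. It is *anchored* if $q(a,f(a))=1$ for all heavy $a$. Given $x$, let $U_i$ have distribution $q(x_i,\cdot)$, independently for different positions $i$.

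Divide the positions of $x$ into consecutive *blocks* as follows. If $|x|<2k$, there is one block, and we put $Y=\{y\}$. Otherwise all blocks have length $k$ except the last, whose length is in $[k,2k)$, and $Y$ is the set of factors of $y$. For a block $b$, write $U_b$ and $f_b$ for the label sequences $(U_i)_{i\in b}$ and $(f(x_i))_{i\in b}$. As an argument of $d$, a label sequence stands for its concatenation.

DEFINITION 4 (Advantage). For a label sequence $\boldsymbol\lambda$ on the block $b$, let

$$\Psi_b(\boldsymbol\lambda)=\max_{v\in Y}\big(\mathbb E_U\,d(U_b,v)-d(\boldsymbol\lambda,v)\big).$$

The *advantage* of $f$ over $q$ is

$$\Delta(q)=\frac1{BL}\ \mathbb E_{x,y}\sum_b\big(\Psi_b(f_b)-\mathbb E_U\Psi_b(U_b)\big).$$

LEMMA 1. *Let $q$ be anchored, with $\Delta(q)\le3\delta$. Draw $h(a)$ from $q(a,\cdot)$, independently for each letter $a$. Then $\mathbb E_h R(h^*)\le\mathrm{opt}+5\delta BL$.*

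*Proof.* First, $\mathbb E_U\Psi_b(U_b)\le\delta B|b|$. If $x$ has one block, the left side is zero. Otherwise $|b|\ge k$ and $|Y|\le(m+1)^2$, so (3) bounds it by $B\sqrt{|b|\ln(m+1)}\le\delta B|b|$.

For each pair $\langle x,y\rangle$, use (1) to factor $y$ into strings $y_b\in Y$ with $\sum_b d(f_b,y_b)=d(f^*(x),y)$. By the definition of $\Psi_b$,

$$\mathbb E_U d(U_b,y_b)\le d(f_b,y_b)+\Psi_b(f_b).$$

Summing and averaging gives

$$\mathbb E\sum_b d(U_b,y_b)\le\mathrm{opt}+\Delta(q)BL+\delta BL\le\mathrm{opt}+4\delta BL.$$

By (1) again, $d(h^*(x),y)\le\sum_b d(h_b,y_b)$. For each block separately, couple $h_b$ with $U_b$ so that they agree at the first occurrence of each letter in the block. They can then differ only where a light letter repeats within the block. By smoothness, the expected number of such positions in $x$ is at most

$$\sum_{a\text{ light}}\ \sum_j\ \sum_{i=j+1}^{j+2k}\Pr[x_j=x_i=a]\ \le\ 2kL\sum_{a\text{ light}}p(a)w(a)\ \le\ \delta L .$$

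Each of these positions costs at most $B$. □

We next express the advantage as a sum over letters. Given a site $\langle x,y,i\rangle$ with $i\in b$, let $G(\lambda)$ be the expectation of $\Psi_b$ when positions $j<i$ carry $f(x_j)$, position $i$ carries $\lambda$, and positions $j>i$ carry $U_j$. Put

$$g(\lambda)=\frac1B\Big(G(\lambda)-\sum_{\lambda'}q(x_i,\lambda')G(\lambda')\Big),\qquad J(a,\lambda)=\mathbb E_{\rm site}\big[\mathbf 1[x_i=a]\,g(\lambda)\big].$$

Changing one label changes $\Psi_b$ by at most $B$, so $|g|\le1$. The sum of $Bg(f(x_i))$ over $i\in b$ telescopes to $\Psi_b(f_b)-\mathbb E_U\Psi_b(U_b)$. Therefore

$$|J(a,\lambda)|\le p(a),\qquad\sum_\lambda q(a,\lambda)J(a,\lambda)=0,\qquad\sum_aJ(a,f(a))=\Delta(q).\tag{5}$$

DEFINITION 5 (Update). Given an estimate $\hat J$, let $r(a,\lambda)$ be the point of $[-1,1]$ nearest to $\hat J(a,\lambda)/\tilde p(a)$. Let $z(a,\lambda)=r(a,\lambda)-\sum_{\lambda'}q(a,\lambda')r(a,\lambda')$. The *update* of $q$ is

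$$q'(a,\lambda)=q(a,\lambda)\big(1+\delta z(a,\lambda)/8\big).$$

The update is a mixed table, and it is anchored if $q$ is. We measure progress by the potential $\Phi(q)=-\sum_ap(a)\ln q(a,f(a))$, which is nonnegative.

LEMMA 2. *If $\Delta(q)>3\delta$ and $\sum_a\max_\lambda|\hat J(a,\lambda)-J(a,\lambda)|\le3\delta/4$, then $\Phi(q')\le\Phi(q)-\delta^2/16$.*

*Proof.* Let $r_0(a,\lambda)=J(a,\lambda)/p(a)$, or zero if $p(a)=0$. Since $|r_0|\le1$, (4) gives, entry by entry,

$$p\,|r-r_0|\le|\hat J-\tilde p\,r_0|\le|\hat J-J|+\delta/(4n).$$

Thus $\sum_ap(a)\max_\lambda|r-r_0|\le\delta$. By (5),

$$\sum_ap(a)z(a,f(a))\ge\Delta(q)-2\delta>\delta.$$

Now $|z|\le2$, and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Hence $\Phi$ falls by at least $\delta^2/8-\delta^2/16$. □

It remains to estimate $J$ without knowing $f$. The *short context* of a site consists of the last $\min(i-1,2k)$ letters before position $i$. Its *long context* is $x_1\cdots x_{i-1}$. The function $g$ depends on $f$ only through its values on the short context.

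For either kind of context $\gamma$, let $J_\gamma$ be defined like $J$, but conditioned on the site having context $\gamma$. The next lemma shows that a number of contexts independent of $n$ and $m$ serves all letters at once.

LEMMA 3. *Fix $q$, and let $\gamma_1,\dots,\gamma_s$ be the contexts of independent random sites. With probability at least $1-1/(40T)$,*

$$\sum_a\max_\lambda\Big|\frac1s\sum_{j=1}^sJ_{\gamma_j}(a,\lambda)-J(a,\lambda)\Big|\le\frac\delta2.\tag{6}$$

*Proof.* A context is a function of $x_1\cdots x_{i-1}$, so smoothness gives $|J_\gamma(a,\lambda)|\le w(a)$. Also $\mathbb E_\gamma J_\gamma=J$. By (3), the left side of (6) has expectation at most

$$\sum_aw(a)\sqrt{2\ln(2|\Lambda|)/s}\le\delta/4.$$

Replacing one context changes the left side by at most $2C/s$. By (2), it exceeds $\delta/2$ with probability at most $e^{-s\delta^2/(32C^2)}\le1/(40T)$. □

> 1. Compute $\tilde p$. Let $\mathcal L_0$ list all mixed tables that are deterministic on heavy letters and uniform on light letters.
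> 2. For $j=1,\dots,T$:
>    - Draw $s$ fresh contexts. For each, draw $s'$ independent sites having that context.
>    - For every $q\in\mathcal L_{j-1}$ and every labeling of the at most $2ks$ letters in the corresponding short contexts, compute the average $\hat J(a,\lambda)$ of $\mathbf 1[x_i=a]g(\lambda)$ over these sites, using the labeling in place of $f$. Add the update of $q$ to $\mathcal L_j$.
> 3. From each mixed table in $\mathcal L_0,\dots,\mathcal L_T$, draw four tables independently as in Lemma 1.
> 4. Estimate the risks of these tables to within $\delta B$, and return the one with the least estimate.

*Figure 1.* Learning algorithm for Problem 1.

THEOREM 1. *Let $\kappa=C^2\varepsilon^{-6}\log^2(|\Lambda|/\varepsilon)\log m$. For every $C$-smooth source, Problem 1 can be solved with probability at least $2/3$*

*(a) from random examples, in time $n^{O(\varepsilon^{-2}\log m)}\,|\Lambda|^{O(\kappa)}B^{O(1)}$;*

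*(b) from completion queries, in time $(nB)^{O(1)}|\Lambda|^{O(\kappa)}$;*

*(c) from statistical queries of tolerance $(n|\Lambda|)^{-O(\kappa)}$, in time $(n|\Lambda|)^{O(\kappa)}B^{O(1)}$.*

*For fixed $C$, $\Lambda$ and $\varepsilon$, the time is $n^{O(\log m)}$ in (a) and (c), and polynomial in $n$ and $m$ in (b).*

*Proof.* Run the algorithm of Figure 1, with short contexts for (a) and long contexts for (b). To draw a site, draw an example and a uniform $i\in\{1,\dots,m\}$, and repeat until $i\le|x|$. This takes at most $m$ trials on average.

*Correctness.* Polynomially many sites give (4) with probability $19/20$: estimate each $p(a)$ to within $\delta/(10n)$ and add $\delta/(8n)$.

Follow the branch $q_0,q_1,\dots$ on which all guessed labels agree with $f$. Its mixed tables are anchored, and $\Phi(q_0)\le\ln|\Lambda|$. The samples of round $j$ are independent of $q_{j-1}$. By (2), a suitable $s'=O(n^2\delta^{-2}\log(Tn|\Lambda|))$ puts every entry of $\hat J$ within $\delta/(4n)$ of the average in (6), except with probability $1/(40T)$. This remains true if we round $\hat J$ to $O(\log(n/\delta))$ bits, which we do.

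Together with Lemma 3, this gives the accuracy required by Lemma 2 in all rounds, with probability $19/20$. The potential cannot fall by $\delta^2/16$ in each of $T$ rounds, so some $q_j$ has $\Delta(q_j)\le3\delta$.

No table has risk below opt. By Lemma 1 and Markov's inequality, a table drawn from $q_j$ therefore has risk at most $\mathrm{opt}+10\delta BL$ with probability at least $1/2$. One of the four draws succeeds with probability at least $15/16$. Losses are at most $Bm$, so a fresh sample gives all the estimates of Step 4 with probability $19/20$. Its size is polynomial in $m/\delta$ and the logarithm of the number of candidates. Since $L\ge1$, the returned table has risk at most $\mathrm{opt}+12\delta BL$.

*Running time.* Each list has at most $|\Lambda|^{4kC/\delta+2ksT}=|\Lambda|^{O(\kappa)}$ members. A value of $g$ is computed by enumerating the label sequences on one block, with $|\Lambda|^{O(k)}(Bm)^{O(1)}$ arithmetic operations. An update at most doubles the bit length of a row of $q$ and adds $O(\log(n/\delta))$ bits. As $2^T=|\Lambda|^{O(\kappa)}$, the arithmetic stays within the bounds.

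In (b), one completion query produces a site with a given long context. In (a), we draw sites until the desired short context appears. A context of probability $\mu$ takes $1/\mu$ trials on average, and is itself selected with probability $\mu$. The overall mean is thus at most the number of short contexts, which is at most $(n+1)^{2k}$. Stopping at ten times the resulting bound on the expected time adds failure probability $1/10$. The failure probabilities sum to less than $1/3$.

*Statistical queries.* Let $\mu_0=1/(2s(n+1)^{2k})$. Short contexts of probability below $\mu_0$ have total probability at most $1/(2s)$. By Lemma 3, for each $q$ some $s$-tuple of contexts avoids them and satisfies (6). In Step 2, branch over all $s$-tuples of short contexts instead of sampling.

Each $J_\gamma(a,\lambda)$ is the quotient of

$$\mathbb E\sum_i\mathbf 1[\text{context }\gamma,\ x_i=a]\,g(\lambda)\qquad\text{and}\qquad\mathbb E\sum_i\mathbf 1[\text{context }\gamma].$$

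Both sums are bounded by $m$ in absolute value, and on the correct branch the denominator is at least $\mu_0$. Tolerance $\delta\mu_0/(100nm)$ therefore suffices. Branches with a nonpositive estimated denominator are discarded. The same tolerance suffices for $\tilde p$ and for the risks. □

### 3.2. Larger windows

A *local transduction of radius $\rho\ge1$* is given by a rule $(\Sigma\cup\{\#\})^{2\rho+1}\to\Gamma^{\le B}$. The rule is applied to the window centered at each input position, with $\#$ as padding, and the results are concatenated. Jansche (2004) reduces such mappings to morphisms by treating windows as letters. Overlapping windows make the smoothness constant grow with $n$, so we use disjoint chunks instead.

THEOREM 2. *Fix $\Gamma$, $B$, $C$, $\varepsilon$ and $\rho$. For every $C$-smooth source one can find, with probability at least $2/3$, a subsequential transducer whose risk exceeds that of the best local transduction of radius $\rho$ by at most $\varepsilon BL$. This takes time $n^{O(\log m)}$ from random examples or statistical queries, and polynomial time from completion queries.*

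*If the inputs come from a probabilistic automaton with $C$ states, $\rho$ need not be fixed. The time from random examples is then $\exp(\rho^{O(1)}\log n\log m)$, which is quasi-polynomial in $m$ and the size of the rule table.*

*Proof.* Let $c=\lceil4\rho/\varepsilon\rceil$. Cut each input into chunks of length $c$, the last possibly shorter, and regard chunks as letters. There are at most $2n^c$ such letters.

Applying the best local transduction to each chunk separately defines a morphism with labels in $\Gamma^{\le Bc}$. This changes at most $2\rho$ windows per cut, and there are fewer than $|x|/c$ cuts. The risk thus increases by at most $\varepsilon BL/2$.

Apply Theorem 1 to the chunked source with accuracy $\varepsilon/(2c)$. Its mean length is at most $L$, so this adds at most another $\varepsilon BL/2$. The resulting morphism is computed by a subsequential transducer that buffers one chunk.

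The weights $w(a_1)\cdots w(a_j)$ on chunks $a_1\cdots a_j$ show that the chunked source is $cC^c$-smooth. This proves the first claim. For an automaton, the distribution of the next chunk depends only on the state and on whether the length limit falls in that chunk. The chunked source is then $2C$-smooth, so $\kappa=\rho^{O(1)}\log m$, and Theorem 1(a) gives the second claim. □

### 3.3. Hiding a string with few edits

We turn to the lower bound and build its gadgets first. For $u\in\{\pm1\}^\ell$ and a set $S$ of positions, write $\chi_S(u)=\prod_{i\in S}u_i$.

DEFINITION 6 (Mask). A *mask* of length $\ell$ is a pair $(u,v)$ of random strings in $\{\pm1\}^\ell$ with $u$ uniform. Its *cost* is $\mathbb E\,d(u,v)/\ell$. It is *balanced* if $v$ is uniform too. It is *$t$-hiding* if $\mathbb E[\chi_S(u)\mid v]=0$ whenever $1\le|S|\le t$.

In a $t$-hiding mask, any $t$ symbols of $u$ are jointly independent of $v$.

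Let $\mathcal H_\ell$ be the space of real functions on $\{\pm1\}^\ell$ with mean zero under the uniform distribution, with the $\chi_S$, $S\ne\emptyset$, as an orthonormal basis. For an operator, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ denote the maximum, the Euclidean norm and the sum of its singular values. The last is multiplicative under tensor products and satisfies $\|XY\|_{\rm tr}\le\|X\|_{\rm F}\|Y\|_{\rm F}$. Composing with $Y$ on either side multiplies each of these norms by at most $\|Y\|_{\rm op}$.

DEFINITION 7 (Leakage). The *operator* of a balanced mask is $P:\mathcal H_\ell\to\mathcal H_\ell$, given by $(PF)(v)=\mathbb E[F(u)\mid v]$. For $0<\theta\le1$, let $D_\theta\chi_S=\theta^{|S|}\chi_S$. The *$\theta$-leakage* of the mask is $\|PD_\theta\|_{\rm tr}$.

Leakage does not increase when $\theta$ decreases.

Our first gadget lengthens a mask by random shifts at all scales. Related multiscale constructions were used by Benjamini et al. (1998), Andoni et al. (2010) and Blocki et al. (2021).

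LEMMA 4 (Shifting). *Let $N\ge2$ be a power of two and $0<\alpha\le1$. A balanced mask of length $\ell$ with operator $P$ yields a balanced mask of length $N\ell$, at additional cost at most $6\alpha\log N$, whose operator $P'$ satisfies*

$$P'D_\theta=\bigoplus_{r=1}^N M_r^3\otimes(PD_\theta)^{\otimes r}$$

*for all $\theta$. Here the $M_r$ are matrices with $\|M_r\|_{\rm op}\le1$ and $\|M_r\|_{\rm F}^2\le(\alpha^{-1}\log N)^r$.*

*Proof.* Concatenate $N$ independent copies of the mask, and regard the second string as $N$ cells of length $\ell$. A *sweep* processes the dyadic intervals $I$ of cells in order of increasing length. For each $I$ it draws an independent uniform offset $o_I\in\{0,\dots,\lceil\alpha|I|\rceil-1\}$ and moves the contents of $I$ to the right by $o_I$ cells. Contents that leave $I$ are discarded, and vacated cells receive fresh uniform strings.

This takes at most $2\alpha|I|\ell$ edits for $I$, and none if $|I|=1$. A sweep therefore costs at most $2\alpha\log N$. Its result is uniform and independent of the offsets. We perform three independent sweeps.

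Group the characters of $\mathcal H_{N\ell}$ by the set $S$ of cells they involve. This gives one copy of $\mathcal H_\ell^{\otimes r}$ for each $r$-element set $S$. The concatenated mask acts on that copy as $P^{\otimes r}$.

Let $M_r(S',S)$ be the probability that all contents of $S$ survive a sweep and end up in $S'$. A sweep preserves the order of surviving contents, and a character involving a discarded cell has conditional mean zero. Conditional expectation through a sweep thus acts as $\bigoplus_r M_r\otimes\mathrm{Id}$, which proves the formula. All row and column sums of $M_r$ are at most 1, so $\|M_r\|_{\rm op}\le1$.

Let $S=\{i_1<\dots<i_r\}$, and let $I_j$ be the largest dyadic interval in which $i_j$ is the first element of $S$. If the content of $i_j$ survives, it ends at $i_j+\sum_{I\ni i_j}o_I$. This sum includes $o_{I_j}$ but no $o_{I_{j'}}$ with $j'>j$. Once all other offsets are fixed, $S'$ therefore determines $o_{I_1},\dots,o_{I_r}$ in turn. Hence $M_r(S',S)\le\prod_j(\alpha|I_j|)^{-1}$. Since column sums are at most 1,

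$$\|M_r\|_{\rm F}^2\le\sum_{i_1<\dots<i_r}\ \prod_{j=1}^r\frac1{\alpha|I_j|}.$$

For $j>1$, the interval $I_j$ is the right half of a dyadic interval containing $i_{j-1}$. Given $i_{j-1}$, there are at most $\log N$ choices of $I_j$, and $|I_j|$ choices of $i_j$ in each. So summing out $i_r,\dots,i_2$ in turn contributes a factor of at most $\alpha^{-1}\log N$ each time. Finally $|I_1|=N$, and $i_1$ contributes at most $\alpha^{-1}$. □

Shifting controls the growth of leakage. The second gadget reduces leakage by removing any part of it that has low rank.

LEMMA 5 (Scrambling). *Let $\ell$ be sufficiently large, and let $V\subseteq\mathcal H_\ell$ be a subspace of dimension at most $\sqrt\ell$. A balanced mask of length $\ell$ with operator $P$ yields one with operator $QP$, at additional cost at most $\ell^{-1/5}$, where $\|Q\|_{\rm op}\le1$ and $\|QF\|\le\|F\|/\ell$ for all $F\in V$.*

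*Proof.* We use Marton's (1986) inequality. It says that any distribution $\mu$ on $\{\pm1\}^\ell$ can be coupled with the uniform one at expected Hamming distance at most $\sqrt{\ell\,\mathrm{KL}(\mu\,\|\,\text{uniform})/2}$, with divergence measured in nats.

Take an orthonormal basis $(F_i)$ of $V$, and let $Z_i$ be the integer nearest to $\ell^2F_i(v)$. Since $\mathbb E|Z_i|\le\ell^2+1$, each $Z_i$ has entropy $O(\log\ell)$. The vector $Z=(Z_i)$ thus has entropy $H=O(\sqrt\ell\log\ell)$.

Given $Z=z$, the string $v$ has divergence $-\ln\Pr[Z=z]$ from uniform. Use the corresponding coupling to draw $v'$ from $v$, with fresh randomness. Then $v'$ is uniform and independent of $Z$. By concavity,

$$\mathbb E\,d(v,v')\le\sqrt{\ell H/2}\le\ell^{4/5}.$$

The mask $(u,v')$ has operator $QP$, where $QF=\mathbb E[F(v)\mid v']$. Now $QF_i$ is within $\ell^{-2}/2$ of $\mathbb E[Z_i\mid v']/\ell^2=\mathbb EZ_i/\ell^2$, which is within $\ell^{-2}/2$ of zero. So $|QF_i|\le\ell^{-2}$, and Cauchy–Schwarz gives the bound on $V$. □

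We will apply this to operators $X=X_0+X_1$ with $\operatorname{rank}X_0\le\sqrt\ell$, taking $V$ to be the range of $X_0$. In both $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$,

$$\|QX\|\le\|X_0\|/\ell+\|X_1\|.\tag{7}$$

The third gadget makes approximate hiding exact. It adapts the correction of almost $t$-wise uniform distributions (Alon et al., 2003; O'Donnell and Zhao, 2018) so that $u$ stays uniform.

LEMMA 6 (Correction). *Given a mask, put $\beta_S(v)=\mathbb E[\chi_S(u)\mid v]$ and $W^2=\sum_{1\le|S|\le t}\mathbb E\,\beta_S(v)^2$. There is a $t$-hiding mask of the same length at additional cost at most $2e^tW$.*

*Proof.* A polynomial $F$ of degree at most $t$ on the uniform cube satisfies $(\mathbb EF^2)^{1/2}\le e^t\,\mathbb E|F|$ (O'Donnell, 2014, Theorem 9.22). Fix $v$, and consider the linear functional on such polynomials that sends $1$ to $0$ and each other $\chi_S$ to $\beta_S(v)$. With respect to $\mathbb E|F|$, its norm is at most

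$$a_v=e^t\Big(\sum_{1\le|S|\le t}\beta_S(v)^2\Big)^{1/2}.$$

By the Hahn–Banach theorem, it is represented by a function $g_v$ with $|g_v|\le a_v$. This function has mean zero and Fourier coefficients $\beta_S(v)$ in degrees $1$ to $t$.

Let $\bar g=\mathbb E_vg_v$ and $a=\mathbb E_va_v\le e^tW$. Then $|\bar g|\le a$. Since $\mathbb E_v\beta_S(v)=0$, the coefficients of $\bar g$ vanish in degrees $0$ to $t$.

Let $\pi_v(u)$ be the density of the mask with respect to the product of its marginals. Replace it by

$$\frac{\pi_v(u)+\big(a_v-g_v(u)\big)+\big(a+\bar g(u)\big)}{1+2a}.$$

All three summands are nonnegative. The average over $v$ is 1 for every $u$, so this is a probability density under which $u$ is uniform. For every $v$, its coefficients in degrees $1$ to $t$ vanish. The two new summands carry mass at most $2a$, which bounds the additional cost. □

THEOREM 3. *For every $\eta>0$ there is $c>0$ such that, for every sufficiently large power of two $m$, there is a $\lfloor c\log m\rfloor$-hiding mask of length $m$ and cost at most $\eta$.*

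*Proof.* Put

$$\ell_j=2^{2^{j^2}},\qquad\nu_j=2^{-(3/2)^j},\qquad\alpha_j=(\log\ell_{j+1})^{-2},\qquad K_j=(\log\ell_{j+1})^3=2^{3(j+1)^2}.$$

We construct balanced masks of length $\ell_j$ with $\theta_j$-leakage at most $\nu_j$, for all $j\ge j_0$. The index $j_0$ is a sufficiently large constant depending on $\eta$. In particular, $K_j\nu_j\le1/2$ for $j\ge j_0$.

Start with $v=u$, choosing $\theta_{j_0}\in(0,1)$ so small that the leakage $(1+\theta_{j_0})^{\ell_{j_0}}-1$ is at most $\nu_{j_0}$. Let $\theta_{j+1}=2^{-1/j^2}\theta_j$. This sequence decreases to a limit $\theta>0$.

*Inductive step.* Let $P$ be the operator at stage $j$, and put $X=PD_{\theta_{j+1}}$. Then $\|X\|_{\rm tr}\le\nu_j$. Apply Lemma 4 with $N=\ell_{j+1}/\ell_j$ and $\alpha=\alpha_j$. Since

$$\|M_r^3\|_{\rm tr}\le\|M_r^2\|_{\rm tr}\le K_j^r,$$

the summands $M_r^3\otimes X^{\otimes r}$ with $r\ge2$ have total trace norm at most $2K_j^2\nu_j^2$.

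We approximate the remaining summand $M_1^3\otimes X$ by an operator of low rank. Let $M'$ retain the $\lfloor\ell_{j+1}^{1/4}\rfloor$ largest singular values of $M_1$. Then $\|M_1-M'\|_{\rm op}\le K_j^{1/2}\ell_{j+1}^{-1/8}$. For $A=M_1^2M'$ it follows that

$$\|A\|_{\rm tr}\le K_j,\qquad\|M_1^3-A\|_{\rm tr}\le K_j^{3/2}\ell_{j+1}^{-1/8}.$$

Let $X'$ agree with $X$ on characters of degree at most $2^j$ and vanish on the others. Since $X=PD_{\theta_j}D_{\theta_{j+1}/\theta_j}$,

$$\operatorname{rank}X'\le\ell_j^{2^j}\le\ell_{j+1}^{1/4},\qquad\|X'\|_{\rm tr}\le1,\qquad\|X-X'\|_{\rm tr}\le2^{-2^j/j^2}.$$

Thus $X_0=A\otimes X'$ has rank at most $\sqrt{\ell_{j+1}}$ and trace norm at most $K_j$, and

$$M_1^3\otimes X-X_0=(M_1^3-A)\otimes X+A\otimes(X-X').$$

Apply Lemma 5 to the range of $X_0$. By (7), the new mask has $\theta_{j+1}$-leakage at most

$$K_j\ell_{j+1}^{-1}+K_j^{3/2}\ell_{j+1}^{-1/8}+K_j2^{-2^j/j^2}+2K_j^2\nu_j^2 .$$

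Each term is $o(\nu_j^{3/2})$. For large $j_0$ the sum is therefore at most $\nu_j^{3/2}=\nu_{j+1}$, which completes the induction.

The step costs at most $6/\log\ell_{j+1}+\ell_{j+1}^{-1/5}$. These costs are summable, so for large $j_0$ all the masks have cost at most $\eta/2$.

*Final step.* Choose $j$ with $\ell_j<m\le\ell_{j+1}$. Apply Lemma 4 to the $j$th mask with $N=m/\ell_j$ and $\alpha=\alpha_j$. The result has length $m$ and $\theta$-leakage at most $\sum_{r\ge1}(K_j\nu_j)^r\le1$.

Put $c=1/(8\log(e/\theta))$ and $t=\lfloor c\log m\rfloor$. Let $X$ now be the operator of this mask, restricted to degrees $1$ to $t$. Then $\|X\|_{\rm tr}\le\theta^{-t}$. Let $X_0$ retain its $\lfloor\sqrt m\rfloor$ largest singular values. Each remaining singular value is at most $\theta^{-t}/\sqrt m$, so

$$\|X-X_0\|_{\rm F}\le\theta^{-t}m^{-1/4}.$$

Apply Lemma 5 once more. By (7), the quantity in Lemma 6 becomes $W=\|QX\|_{\rm F}\le2\theta^{-t}m^{-1/4}$, so that $e^tW\le2m^{-1/8}$. Lemma 6 now gives a $t$-hiding mask. The cost of these last three operations tends to zero as $m$ grows. □

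### 3.4. Lower bound

A mask can be used to corrupt the output of an alphabetic substitution. We analyze the resulting sources by the pairwise correlation method of Feldman et al. (2017). The role of $t$-wise uniformity is the same as in planted satisfiability (Feldman et al., 2018).

THEOREM 4. *For every $\eta>0$ there is $c'>0$ with the following property. Let $m$ be a sufficiently large power of two, let $n\ge2m^8$ be even, and let $\Gamma=\{\pm1\}$. There is a family of sources with inputs uniform on $\Sigma^m$ such that:*

*(a) On each source, some very fine morphism has risk at most $\eta m$.*

*(b) The least risk $R_0$ of a constant hypothesis is the same for all the sources, and $R_0\ge(1/25-\eta)m$.*

*(c) Let a randomized learner make at most $2^{n^{1/4}}$ statistical queries of tolerance at least $n^{-c'\log m}$ and return any function $\Sigma^m\to\Gamma^*$. For some source in the family and some valid answers, its risk is at least $R_0-1$ with probability at least $9/10$.*

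*Proof.* Take the $t$-hiding mask $(u,v)$ of Theorem 3, with $\beta_S$ as in Lemma 6. Put $n'=n/2$ and $\Sigma=\{1,\dots,n'\}\times\{\pm1\}$. For $z\in\{\pm1\}^{n'}$, let $f_z(a,\sigma)=\sigma z_a$.

The source $\mathcal D_z$ draws $x$ uniformly, and draws $y$ from the distribution of $v$ given $u=f_z^*(x)$. Since $f_z^*(x)$ is uniform, the pair $(f_z^*(x),y)$ is distributed as the mask. This proves (a), and shows that the distribution of $y$ does not depend on $z$.

For (b), fix a string $y_0$. A string of length $m$ within distance $m/20$ of $y_0$ arises from it by at most $m/20$ deletions followed by at most $m/20$ insertions. If one exists, then $|y_0|\le21m/20$. With $H_2$ the binary entropy function, the number of such strings is at most

$$2^{m\left(\frac{21}{20}H_2(1/21)+H_2(1/20)+\frac1{20}\right)}\le2^{0.7m}.$$

So $\mathbb E\,d(y_0,u)\ge m/25$ for large $m$, and the triangle inequality gives (b).

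For (c), let $\mathcal D_0$ be the product of the common marginals of $x$ and $y$, with expectation $\mathbb E_0$. Write $x_i=(a_i,\sigma_i)$. The density of $\mathcal D_z$ with respect to $\mathcal D_0$ is $1+\varphi_z$, where

$$\varphi_z(x,y)=\sum_{|S|>t}\beta_S(y)\prod_{i\in S}\sigma_iz_{a_i}.$$

Averaging over the signs $\sigma_i$ removes cross terms. With $\omega=\langle z,z'\rangle/n'$, we obtain

$$\mathbb E_0\,\varphi_z\varphi_{z'}=\sum_{|S|>t}\mathbb E\,\beta_S(y)^2\;\omega^{|S|}.$$

In particular, $\mathbb E_0\varphi_z^2\le2^m$.

By (2) and a union bound, there is a set $\mathcal Z$ of $\lfloor e^{\sqrt{n'}/5}\rfloor$ vectors whose distinct members satisfy $|\omega|\le n'^{-1/4}$. These index our family. Put $\tau=n'^{-t/16}$. Since $m\le n'^{1/8}$, distinct $z,z'\in\mathcal Z$ satisfy

$$|\mathbb E_0\,\varphi_z\varphi_{z'}|\le\sum_{r>t}(m|\omega|)^r\le2n'^{-(t+1)/8}\le\tau^2/2 .$$

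Suppose a query $\psi$ has $\mathbb E_0\psi\varphi_z>\tau$ for $N$ members of $\mathcal Z$. Summing over them and applying Cauchy–Schwarz gives

$$N^2\tau^2\le N2^m+N^2\tau^2/2,$$

so $N\le2^{m+1}/\tau^2$. The same holds for $-\psi$. Hence the expectations of $\psi$ under $\mathcal D_z$ and $\mathcal D_0$ differ by more than $\tau$ for at most $2^{m+2}/\tau^2=e^{O(n^{1/8})}$ members of $\mathcal Z$.

Choose $c'$ so that $\tau\le n^{-c'\log m}$. Run the learner, answering each query $\psi$ by $\mathbb E_0\psi$, and let $h$ be its hypothesis. Replace predictions longer than $2m$ by the empty string, which can only reduce the loss. Treat $d(h(x),y)/(2m)$ as one further query.

All these queries together exclude only an $o(1)$ fraction of $\mathcal Z$. For every remaining $z$ the answers are valid, and

$$R(h)\ge\mathbb E_0\,d(h(x),y)-2m\tau\ge R_0-1 .$$

The last inequality uses the independence of $x$ and $y$ under $\mathcal D_0$. By averaging over the learner's random choices, some fixed $z$ remains with probability at least $9/10$. For that source, let the oracle answer $\mathbb E_0\psi$ whenever this is valid, and the true expectation otherwise. □

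### 3.5. Consequences

Take $\eta=\varepsilon=1/100$. The sources of Theorem 4 are 1-smooth, and $\mathrm{opt}+\varepsilon m<R_0-1$ for large $m$. Measure statistical query complexity by the larger of the number of queries and the inverse tolerance. Theorems 1(c) and 4 then show that, for binary outputs and $n\ge2m^8$, agnostic learning of fine or very fine morphisms to this accuracy has complexity

$$n^{\Theta(\log m)}.$$

The restriction to even $n$ and to powers of two is removed by rounding both down. By Theorem 2, the same complexity holds for local transductions of any fixed radius.

This obstacle is computational. By (2) and a union bound, $O((m/\varepsilon)^2n\log|\Lambda|)$ examples suffice for exhaustive search. By Theorem 1(b), the obstacle disappears when the learner can consult an informant.

Some assumption on the inputs is needed in Theorem 1. It is NP-hard to distinguish satisfiable 3CNF formulas with five occurrences per variable from those in which a fixed fraction of the clauses must fail (Feige, 1998). Apply Jansche's (2004) reduction, and take the uniform distribution on the resulting dictionary. Its strings have length at most 5, and it has at most ten entries per clause. His proof shows that a clause is satisfied whenever its gadget and the gadgets of its variables are translated correctly. Each wrong entry therefore spoils at most five clauses. For a small fixed $\varepsilon$, Theorem 1(a) without smoothness would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

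## 4. Conclusions and directions for further research

On smooth sources, with the output alphabet, image length and accuracy fixed, neither missing alignments nor arbitrary exceptions prevent nearly optimal learning of local transductions of fixed radius. Quasi-polynomial time suffices, the exponent is optimal for statistical queries, and completion queries reduce the time to a polynomial.

### 4.1. Practical algorithms

The constants in our exponents are far too large for practice. It would be useful to know whether completion queries permit a running time that is also polynomial in $1/\varepsilon$ and $|\Lambda|$.

### 4.2. Local hypotheses

Theorem 1 returns a morphism from the given class, whereas Theorem 2 returns a more general transducer. We have not shown that its bounds can be met by a hypothesis with the original window size.

### 4.3. Unrestricted learners

Theorem 4 is unconditional, but it applies only to statistical query learners. Whether its sources are hard for all efficient learners from random examples, under a standard cryptographic assumption, remains open.
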